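# The Sharp Activation Exponent of Sample Average Network Pricing: 9/8 for Quadratic Congestion under Projected Gaussian Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ang and Stein price a congested network with clipped Gaussian route flows by Sample Average Approximation (SAA). They prescribe $\tilde O(n\pi^{-4})$ scenarios for $n$ routes that are each active with probability at least $\pi$. We show that, when accuracy is measured by relative cost, the exponent 4 can be lowered to $9/8$ and no further.

Fix $\eta>0$, let $\pi$ be small, and let congestion cost be quadratic. For every covariance matrix, $\pi^{-9/8-\eta}\ln(2n)$ scenarios make the global SAA minimizer optimal up to a factor $1+o(1)$ with high probability, allowing a vanishing slack in the demand constraints. Routes need to be active with probability $\pi$ only at the true optimum. With $\pi^{-9/8+\eta}$ scenarios, SAA can lose a factor polynomial in $1/\pi$ on a strongly convex instance of the original model.

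We also find the sharp exponents for networks of limited size, for weakly correlated demand, and for polynomial costs of degree $q$, where $9/8$ becomes $(q+1)^2/(4q)$. These lower bounds concern SAA. If only the marginals of the noise are known to be Gaussian, every algorithm needs $\pi^{-2+o(1)}$ scenarios in the worst case.

## 1 Introduction

In the Optimal Network Pricing (ONP) problem of Li, Ang and Stein [1], prices shift a Gaussian demand vector. The realized flow is that vector clipped to a capacity box. The platform draws $N$ demand scenarios and minimizes their average cost. This paper asks how large $N$ must be.

**Activation and Sample Size.** A route is *active* when its demand lies strictly between zero and capacity. Suppose each route is active with probability at least $\pi$. Two scales appear in [1, §4]. About $\pi^{-1}$ scenarios avoid the *Dead Zone*, where a route is inactive in the entire sample. The operational bound is far larger, $N_{\rm op}=\tilde O(n\pi^{-4})$. The true threshold lies strictly between them.

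**Critical Scenarios.** Here is the mechanism, informally. Let many routes share a bottleneck, with demand correlation $1/3$. Most of the expected congestion cost comes from surges in the common component of demand. A surge has probability about $\pi^{3/4}$, and during one a given route is active with probability about $\pi^{3/8}$.

Hence $\pi^{-3/4-3/8}=\pi^{-9/8}$ scenarios are needed before a typical route is seen *during a surge*. With fewer, SAA tolls the few routes it has seen in surges and leaves the others almost free. The main work is to prove that no network or covariance matrix is worse than this example.

**Contribution and Organization.**

1. **Upper bound (§3).** For quadratic cost and jointly Gaussian noise, $\pi^{-9/8-\eta}\ln(2n)$ scenarios suffice for the global SAA minimizer, up to a small demand slack. The constants do not depend on the network, elasticities, capacities, covariance or regularizer.
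2. **Lower bound (§4).** Below $\pi^{-9/8+\eta}$ scenarios, SAA can collapse to nearly zero prices. This happens even when the sample has no Dead Zone.
3. **Refinements (§§2–4).** Both bounds are proved for a family of exponents that accounts for cost degree, and for either network size or correlation. A separate example shows that joint Gaussianity is needed.

Section 2 states the model and §5 concludes. Proofs are in the Appendix.

**Basic notation.** There are $n$ routes. The route–edge and commodity–route incidence matrices are $A$ and $K$. We write $\mathbb E_N,\mathbb P_N$ for sample averages and frequencies, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Vector inequalities are coordinatewise. The letter $\pi$ always denotes a probability.

### 1.1 Literature Review

**Network Pricing and the Limits of SAA.** ONP is a performative optimization problem in the sense of [2]. The only earlier sample bound for it that we know is that of [1], which follows the covering argument of [3].

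Empirical minimizers can overfit convex problems by exploiting directions that the sample misses [4, 5, 6]. Our lower bound is related, but the sample may contain every route many times. Yang and Yuan [7] show that rare tails can make SAA suboptimal for linear objectives in fixed dimension. For rare chance constraints, scenario counts scale with the reciprocal of the risk level, which Choi et al. [8] reduce by rescaling the problem. None of these works determines an activation exponent for congestion costs.

**Sampling Tools.** Bounding empirical norms from below through their level sets is the small-ball method [9]; see [10] for recent sharp bounds in terms of VC dimension. Universal discretization results such as [11] assume a Riesz condition on the dictionary. Our dictionary has arbitrary correlations and arbitrarily many routes.

Four borrowed ideas shape the proofs.

- Chatterjee and Diaconis [12] identify the exponential of a relative entropy as a sample size.
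- Lemma 3.4 adapts the margin argument of Schapire et al. [13], used level by level as in Haviv and Regev [14].
- Lemma 6.1 uses Gaussian integration by parts with replicas, as is customary in spin glass theory.
- Shifting a common Gaussian factor is standard in credit risk simulation [15].

The new ingredient in the upper bound is the cutoff inequality, Proposition 3.3.

*Table 1. Exponent of $1/\pi$ in the SAA sample size for Gaussian demand. Each new entry is sharp for relative cost.*

| Work | Cost | Restriction | Exponent | Factor in $n$ |
|---|---|---|---|---|
| [1] | quadratic | none | $4$ | $n$ |
| Here | quadratic | none | $9/8$ | $\ln n$ |
| Here | quadratic | $n\le\pi^{-\nu}$, $0<\nu\le\frac12$ | $1+\nu(1-\nu)/2$ | $\ln n$ |
| Here | quadratic | correlations $\le\gamma$, $0\le\gamma\le\frac13$ | $(1+3\gamma)/(1+\gamma)^2$ | $\ln n$ |
| Here | degree $q$ | none | $(q+1)^2/(4q)$ | $\ln n$ |

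## 2 Formulating the Sampling Problem

### 2.1 Flows and Costs

Prices $p$ range over a compact box $\mathcal P$. Let $\zeta\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is any covariance matrix with diagonal entries $\sigma_r^2>0$. Given an elasticity matrix $B$ and capacities $u_r>0$, the route flows and edge loads are
$$x_r(p)=\min\{u_r,\,((Bp)_r+\zeta_r)_+\},\qquad L_e(p)=\sum_rA_{re}x_r(p).$$
Fix an integer $q\ge2$ and write $k=q-1$. With $c_{e,d}\ge0$, $\lambda\ge0$ and $l\ge0$, the problem is
$$\min_{p\in\mathcal P}\ f(p)=\mathbb E\sum_e\sum_{d=1}^qc_{e,d}L_e(p)^d+\frac\lambda2\|p\|^2\quad\text{s.t.}\quad K\,\mathbb Ex(p)\ge l.\tag{ONP}$$
The model of [1] has $q=2$ and $\Sigma=\sigma^2(I+\rho AA^\top)$.

Replacing $\mathbb E$ by the average over $N$ independent draws of $\zeta$ gives $f_N$. *SAA with slack $\epsilon$* minimizes $f_N$ over $\mathcal P$ subject to $K\mathbb E_Nx(p)\ge(1-\epsilon)l$.

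**Definition 2.1.** A price $p$ is *$\pi$-active* if $\mathbb P(0<(Bp)_r+\zeta_r<u_r)\ge\pi$ for every route $r$.

### 2.2 The Accuracy Criterion

We measure accuracy by the ratio of achieved cost to optimal cost. In [1], $N_{\rm op}$ is instead motivated by transferring curvature from $f$ to $f_N$.

That transfer is not valid in general. For one route with $x=\min\{1,(\zeta-p)_+\}$, the smooth function $\mathbb Ex^2$ is bounded and nonconstant on $\mathbb R$. Its second derivative is therefore negative somewhere, whereas that of $\mathbb E_Nx^2$ is nonnegative almost everywhere. So we use neither the strong convexity claim [1, Theorem 5.2] nor the Hessian part of [1, Proposition 4.1].

The value part of that proposition is unaffected. For relative cost it gives nothing better than $\tilde O(n\pi^{-4})$, because the optimal cost can be as small as about $\pi^2$ times the range of the loss.

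### 2.3 The Exponent

For $\nu\in(0,1]$, define
$$\alpha=\alpha_q(\nu)=1+\frac{k^2}{q}\nu(1-\nu),\qquad \gamma=\frac{1-\nu}{1+k\nu},\qquad b=\frac{1+k\nu}{q}=\frac1{1+k\gamma}.$$

> **Condition (A$_\nu$).**
> - If $\nu<\frac12$, the network has $n\le\pi^{-\nu}$ routes.
> - If $\nu=\frac12$, nothing is assumed.
> - If $\nu>\frac12$, distinct coordinates of $\zeta$ have correlation at most $\gamma$.

The unrestricted exponent is the peak of the parabola, $\alpha_q(\frac12)=(q+1)^2/(4q)$. It is $9/8$ for linear latencies ($q=2$) and $9/5$ for quartic latencies ($q=5$).

## 3 Sample Complexity above the Threshold

**Theorem 3.1 (Relative Approximation).** Fix $q$, $\nu$ and $\eta>0$. There are $c,\pi_0>0$, depending only on these parameters, with the following property. Let $\pi\le\pi_0$ and $\epsilon=\pi^c$, assume (A$_\nu$), and fix a $\pi$-active price $p^*$. If
$$N\ge\pi^{-\alpha-\eta}\ln(2n),$$
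then with probability at least $1-\epsilon$ the following hold for all prices $p$ and all $\pi$-active prices $p^\circ$:

1. $f_N(p)\ge(1-\epsilon)f(p)-\epsilon f(p^\circ)$;
2. $|\mathbb E_Nx(p)-\mathbb Ex(p)|\le\epsilon\,(\mathbb Ex(p)+\mathbb Ex(p^\circ))$;
3. $f_N(p^*)\le(1+\epsilon)f(p^*)$.

**Corollary 3.2 (Pricing Guarantee).** Suppose also that $p^*$ solves (ONP). On the same event, SAA with slack $2\epsilon$ is feasible, and each of its global minimizers $p_N$ satisfies
$$f(p_N)\le(1+4\epsilon)f(p^*),\qquad K\mathbb Ex(p_N)\ge(1-3\epsilon)l-\epsilon K\mathbb Ex(p^*).$$
If $p_N$ is itself $\pi$-active, then $K\mathbb Ex(p_N)\ge(1-4\epsilon)l$.

The hypotheses persist when $\pi$ is decreased. Any prescribed error and failure probability $\epsilon'$ is therefore reached with $(\pi^{-\alpha-\eta}+\mathrm{poly}(1/\epsilon'))\ln(2n)$ scenarios, where the polynomial depends on $q,\nu,\eta$.

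### 3.1 Gates and Cutoffs

Put $g_r=(\zeta_r-\mu_r)/\sigma_r$. A *gate* is a pair $v=(r,\tau)$, with indicator $\chi_v=\mathbf 1\{g_r>\tau\}$. A finite positive measure $a$ on gates, of mass $|a|$, defines the *load*
$$L_a=\int\chi_v\,a(dv).$$
Every edge load has this form. We say that $a$ has *depth $Z$* if it is supported on $\tau\le Z$.

The next result gives each gate a cutoff $h(v)$. Almost no cost is lost if the gate is ignored whenever the load exceeds its cutoff.

**Proposition 3.3 (Cutoff Inequality).** Fix $q$, $\nu$ and $\eta>0$. There are $c,Z_0>0$ such that the following holds for $Z\ge Z_0$, under (A$_\nu$) with $\pi=e^{-Z^2/2}$. Every load $L=L_a$ of depth $Z$ admits a positive measurable function $h$ with
$$\int h^k\,da\le e^{(\alpha+\eta)Z^2/2}\,\mathbb EL^q,\qquad \Big\|\int\chi_v\mathbf 1\{L>h(v)\}\,a(dv)\Big\|_q\le e^{-cZ^2}\|L\|_q.$$

In outline, for $q=2$, the proof weights scenarios by their cost and tracks two normalized mean squared gradients, $X$ and $Y$. Integration by parts gives $X+Y\le\sqrt X$. The logarithmic Sobolev inequality then bounds the exponent by
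$$X+3Y\le3\sqrt X-2X\le\tfrac98.$$

### 3.2 Uniform Sampling of Level Sets

Cutoffs are useful because the error term below can be integrated up to them.

**Lemma 3.4 (Margin Bound).** Let $\epsilon,\delta\in(0,\frac12]$ and $\Theta\ge1$, and suppose that
$$N\ge26\,\epsilon^{-3}\,\Theta\ln(8\Theta)\ln(100nN/\delta).$$
With probability at least $1-\delta$, for all $a$, all $t>0$ and all gates $v$,
$$(1-\epsilon)\,\mathbb P(L_a>t)\le\mathbb P_N(L_a>(1-\epsilon)t)+\frac{|a|}{\Theta t},\qquad |\mathbb E_N\chi_v-\mathbb E\chi_v|\le2\epsilon\,\mathbb E\chi_v+\frac1\Theta.$$

## 4 The Failure of SAA below the Threshold

### 4.1 The Bottleneck Instance

Take $n=\lfloor\pi^{-\nu}\rfloor$ sources. Each has one route, consisting of a private edge followed by a common path of $m$ edges. Here $m$ is the least positive integer with $m/(m+1)>\gamma$. Unused return edges make the graph strongly connected.

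Since $AA^\top=I+m\mathbf 1\mathbf 1^\top$, we can choose $\sigma>0$ and $\rho\ge0$ so that
$$\Sigma=\sigma^2(I+\rho AA^\top)=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top.$$
For the exponent $9/8$, this means $m=\rho=1$ and $\sigma^2=\gamma=1/3$.

Every edge costs $(L_e/n)^q$. For a small constant $\theta>0$, define $z$ by $\bar\Phi((1+\theta)z)=2\pi$, and set
$$K=I,\qquad B=-I,\qquad l=0,\qquad\mu=-z\mathbf 1,\qquad\mathcal P=[0,\theta z]^n.$$
All routes have the same finite capacity $u$. The instance satisfies (A$_\nu$).

### 4.2 SAA Collapse

**Theorem 4.1 (Matching Lower Bound).** Fix $q$, $\nu$ and $\eta\in(0,1)$. There are $\theta,c,\pi_0>0$ such that, for each $\pi\le\pi_0$, one can choose $\lambda>0$ and $u$ with the following properties. Every price is $\pi$-active and $f$ is strongly convex. For each $N\le\pi^{-\alpha+\eta}$, with probability at least $1-\pi^c$:

1. $f_N$ is strongly convex on $\mathcal P$;
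2. its minimizer satisfies $\frac1n\|p_N\|^2\le\pi^c$ and $f(p_N)\ge\pi^{-c}\min_{\mathcal P}f$;
3. if also $N\ge\pi^{-1-\eta}$, then at every price each route is active in at least $N\pi/2$ scenarios.

By part 1, the failure affects any solver that converges to a stationary point of the sampled problem. By part 2, its output is close in mean square to the zero price. That is the performatively stable price that [1, Theorem 5.7] identifies as degenerate.

**Remark 4.2 (Curvature Does Not Suffice).** For $q=2$, let $Q=2n^{-2}AA^\top\succ0$ be the congestion matrix and $J$ the diagonal matrix of active routes. Since $JQJ\succeq\lambda_{\min}(Q)J$, part 3 gives
$$\nabla^2f_N=\lambda I+\mathbb E_N[JQJ]\succeq\big(\lambda+\tfrac\pi2\lambda_{\min}(Q)\big)I$$
almost everywhere. The curvature added to $\lambda$ exceeds the order $\pi^2\lambda_{\min}(Q)$ that $N_{\rm op}$ was designed to secure, and SAA still fails.

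### 4.3 Beyond Joint Gaussianity

Theorem 4.1 does not restrict a platform that fits the Gaussian law and then simulates further scenarios. Without joint Gaussianity, a larger lower bound applies to all methods.

**Proposition 4.3 (Gaussian Marginals).** Fix $\eta\in(0,1)$ and let $q=2$. For small $\pi$, there are two instances that differ only in the joint law of $\zeta$. They have the same Gaussian marginals, and all prices are $\pi$-active. Every algorithm using $N\le\pi^{-2+\eta}$ scenarios has cost ratio at least $\pi^{-\eta/7}$, with probability at least $1/3$, on one of them.

## 5 Conclusion

For quadratic congestion and clipped Gaussian demand, the worst-case relative accuracy of SAA changes sharply at $\pi^{-9/8+o(1)}$ scenarios, up to a factor $\ln(2n)$. The sample must show how each route behaves in the scenarios that carry the cost. That takes longer than leaving the Dead Zone.

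**Future works.** The results are asymptotic in $\pi$, and the constants $c,\pi_0$ are not explicit. The best joint dependence on $\pi$ and the accuracy remains open, as does the exponent when size and correlation are restricted simultaneously. The upper bound is statistical and does not provide an efficient way to compute the global SAA minimizer.

## References

[1] Y. Li, A. Ang, S. Stein. Optimal network pricing for oblivious users under projected decision-dependent distributions. arXiv:2510.07157.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[3] A. Shapiro, D. Dentcheva, A. Ruszczyński. *Lectures on Stochastic Programming*, 3rd ed. SIAM, 2021.

[4] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

[5] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

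[6] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[7] H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

[8] J. Choi, A. Deo, C. Lagoa, A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

[9] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[10] S. Fu, H. Xu, Q. Zhang, D. Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504.

[11] F. Dai, E. Kosov, N. Murasko. Empirical approximation of $L_p$ norms. arXiv:2606.00347.

[12] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[13] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.* 26, 1998.

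[14] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

[15] P. Glasserman, J. Li. Importance sampling for portfolio credit risk. *Management Sci.* 51, 2005.

[16] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

## 6 Appendix

Auxiliary symbols are local to each proof. Besides standard concentration and information inequalities, we use two published results.

**Logarithmic Sobolev inequality [16].** Let $G$ be a standard Gaussian vector and $\Psi=\Psi(G)$ a positive bounded $C^1$ function. Then
$$\mathbb E[\Psi\ln\Psi]-\mathbb E\Psi\,\ln\mathbb E\Psi\le\tfrac12\mathbb E[\Psi|\nabla\ln\Psi|^2].$$

**Relative VC inequality [17, Theorem 5.1].** Suppose a class of events induces at most $S$ patterns on any $2N$ points. With probability at least $1-\delta$, every event $E$ in the class satisfies
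$$\mathbb P(E)-\mathbb P_N(E)\le2\sqrt{\mathbb P(E)\ln(4S/\delta)/N}.$$
The same statement holds with $\mathbb P$ and $\mathbb P_N$ exchanged.

### 6.1 Smoothed Gates

Write $g_r=\langle\mathbf e_r,G\rangle$, where the $\mathbf e_r$ are unit vectors, not necessarily orthogonal. Let $Z\ge1$. Define $H=-\ln\Phi$ on $[-Z,\infty)$, and continue it to the left by its tangent line.

The standard bounds $0<(-\ln\Phi)''<1$ and $\Phi'(-Z)/\Phi(-Z)\le Z+1$ show that $H$ is nonnegative, convex and decreasing, that $H'$ is 1-Lipschitz, and that $|H'|\le Z+1$. Also $\Phi\le e^{-H}\le\Phi+\bar\Phi(Z)$.

For $v=(r,\tau)$ with $\tau\le Z$, put
$$t_v=\sqrt Z\,g_r-\sqrt{Z+1}\,\tau,\qquad\psi_v=e^{-H(t_v)},\qquad\beta_v=-\sqrt Z\,H'(t_v)\in[0,2Z^{3/2}].$$
For measures $a$ of depth $Z$, we have
$$\chi_v\le\Gamma\psi_v,\quad\text{where }\Gamma=1/\Phi(-\sqrt Z/2)=e^{O(Z)},\tag{1}$$
$$\mathbb E\psi_v\ge\bar\Phi(Z),\qquad\Big\|\int\psi_v\,da\Big\|_q\le2\|L_a\|_q,\tag{2}$$
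$$\beta_vg_r\le(Z+1)\beta_v+\ln2-H(t_v).\tag{3}$$

For (1), $g_r>\tau$ implies $t_v\ge-\sqrt Z/2$.

For (2), let $G'$ be an independent copy of $G$. Then $\Phi(t_v)$ is the conditional expectation, given $G$, of $\chi_v$ evaluated at the standard Gaussian vector $(\sqrt Z\,G+G')/\sqrt{Z+1}$. Apply Jensen's inequality and $|a|\bar\Phi(Z)\le\mathbb EL_a$.

For (3), convexity gives $-tH'(t)\le H(0)-H(t)$, and $H(0)=\ln 2$.

### 6.2 An Entropy Bound

**Lemma 6.1.** Fix $q$, $\nu$ and $\eta>0$. There are $c,Z_0>0$ such that the following holds for $Z\ge Z_0$, under (A$_\nu$) with $\pi=e^{-Z^2/2}$. Let $a$ have depth $Z$, put $F=\int\psi_v\,da$, and suppose $\mathbb E[\psi_vF^k]\le1$ for $a$-almost every $v$. Then, with $T=e^{(\alpha+\eta)Z^2/2}$,
$$\mathbb E[F^q;\,F^k>T]\le e^{-cZ^2}|a|.$$

*Proof.* If not, there is a sequence of examples with $Z\to\infty$, $a\ne0$ and $\mathbb E[F^q;F^k>T]\ge e^{-o(Z^2)}|a|$. All limits are along this sequence. Fix $\delta>0$ with $(1+\delta)^2\alpha<\alpha+\eta$.

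**Step 1 (Change of measure).** Put
$$U=1+(T/F^k)^\delta,\qquad\phi=F^k/U,\qquad M=\mathbb E[F\phi].$$
We have $\frac12\mathbb E[F^q;F^k>T]\le M\le\mathbb EF^q\le|a|$. Hence $\omega=\ln(|a|/M)$ is $o(Z^2)$.

Define the probability measure
$$\mathbb Q(dv,dG)=M^{-1}\psi_v\phi\;a(dv)\,\mathbb P(dG).$$
Then $\mathbb E_{\mathbb Q}U=\mathbb EF^q/M\le e^\omega$. Since $F^k\ge TU^{-1/\delta}$, Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\ln\phi\ge\ln T-(1+1/\delta)\omega.\tag{4}$$

Let $\xi_v=\nabla\ln\psi_v=\beta_v\mathbf e_r$ and $\bar\xi=\nabla\ln F$. Given $G$, the law of $v$ under $\mathbb Q$ is $\psi_v\,a(dv)/F$. Therefore
$$\mathbb E_{\mathbb Q}[\xi_v\mid G]=\bar\xi,\qquad\nabla\ln\phi=\kappa\bar\xi,\quad\text{where }\kappa=\kappa(G)\in[k,(1+\delta)k].\tag{5}$$
Set
$$X=Z^{-2}\mathbb E_{\mathbb Q}\beta_v^2,\qquad Y=Z^{-2}\mathbb E_{\mathbb Q}|\bar\xi|^2,\qquad D=Z^{-2}\mathbb E_{\mathbb Q}H(t_v).$$

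**Step 2 (Integration by parts).** Apply Gaussian integration by parts in direction $\mathbf e_r$ to the bounded Lipschitz function $\beta_v\psi_v\phi$, and integrate over $v$. The derivative of $\beta_v$ is at least $-Z$, so (5) gives
$$\mathbb E_{\mathbb Q}[\beta_vg_r]\ge\mathbb E_{\mathbb Q}[\beta_v^2+\kappa\langle\xi_v,\bar\xi\rangle]-Z\ge Z^2(X+kY)-Z.\tag{6}$$
Together with (3), this yields $X+kY+D\le(1+1/Z)\sqrt X+o(1)$.

Thus $X,Y,D$ are bounded. Pass to a subsequence on which they converge, and use the same letters for their limits. Write $y=\sqrt X$ and $m=X+kY$. Then
$$y^2\le m\le m+D\le y\le1.\tag{7}$$

**Step 3 (Logarithmic Sobolev inequality).** The function $\Psi=\psi_v\phi$ has $\mathbb E\Psi\le1$, so $\mathbb E[\Psi\ln\Psi]\le\frac12\mathbb E[\Psi|\nabla\ln\Psi|^2]$. Integrating over $v$ and using (5),
$$\mathbb E_{\mathbb Q}[\ln\phi-H(t_v)]\le\tfrac12\mathbb E_{\mathbb Q}|\xi_v+\kappa\bar\xi|^2=\tfrac12\mathbb E_{\mathbb Q}\big[\beta_v^2+(2\kappa+\kappa^2)|\bar\xi|^2\big].$$
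By (4), in the limit,
$$\alpha+\eta\le(1+\delta)^2\big(X+(q^2-1)Y+2D\big).$$
Substituting $kY=m-y^2$ and $D\le y-m$ gives
$$\alpha+\eta\le(1+\delta)^2W,\qquad W=km+2y-qy^2.$$
It remains to prove $W\le\alpha$, which contradicts the choice of $\delta$.

Let $P(y)=(q+1)y-qy^2$. Then $P(b)=\alpha$, and (7) gives $W\le P(y)$. The maximum of $P$ is at $(q+1)/(2q)$, which equals $b$ when $\nu=\frac12$. This settles the unrestricted case.

**Step 4 (Mass of one route).** Let $a_r$ be the mass of the gates on route $r$. On $\{g_r\ge Z+1\}$, all these gates have $\psi_v\ge\frac12$. The hypothesis therefore gives $2^{-q}a_r^k\,\bar\Phi(Z+1)\le1$, so
$$\max_ra_r^k\le e^{(1+o(1))Z^2/2}.\tag{8}$$

**Step 5 (The case $\nu<\frac12$).** Under $\mathbb Q$, draw $v_1,\dots,v_q$ independently given $G$. The joint density with respect to $a^{\otimes q}\otimes\mathbb P$ is $\prod_i\psi_{v_i}/(MU)\le1/M$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding vectors $\mathbf e_{r_i}$. By (8) and $n\le e^{\nu Z^2/2}$,
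$$\mathbb E_{\mathbb Q}\,e^{(1-1/Z)|\Pi G|^2/2}\le Z^{q/2}|a|^q/M=Z^{q/2}e^\omega|a|^k\le e^{(1+k\nu+o(1))Z^2/2}.$$
Jensen's inequality gives $\mathbb E_{\mathbb Q}|\Pi G|^2\le(qb+o(1))Z^2$.

For $S=\sum_i\xi_{v_i}$, we have $|\Pi G|^2\ge2\langle S,G\rangle-|S|^2$. By (5) and (6),
$$\mathbb E_{\mathbb Q}|S|^2=(qm+o(1))Z^2,\qquad\mathbb E_{\mathbb Q}\langle S,G\rangle\ge(qm-o(1))Z^2.$$
Hence $m\le b$.

Here $1/q\le b\le(q+1)/(2q)$. If $y\le b$, then $W\le P(y)\le P(b)$. If $y\ge b$, then $W\le kb+2y-qy^2\le P(b)$, because $2y-qy^2$ decreases for $y\ge1/q$.

**Step 6 (The case $\nu>\frac12$).** Write $\bar\xi=\sum_r\beta^{(r)}\mathbf e_r$, where
$$\beta^{(r)}=\mathbb E_{\mathbb Q}[\beta_v\mathbf 1\{v\text{ is on route }r\}\mid G].$$
Then $0\le\beta^{(r)}\le2Z^{3/2}\min\{1,a_r/F\}$ and $\sum_r\beta^{(r)}\le2Z^{3/2}$. The correlation bound gives
$$|\bar\xi|^2\le\gamma\Big(\sum_r\beta^{(r)}\Big)^2+\sum_r(\beta^{(r)})^2\le\gamma\,\mathbb E_{\mathbb Q}[\beta_v^2\mid G]+4Z^3\min\{1,\max_ra_r/F\}.$$
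By Markov's inequality, $U\le e^{\delta\eta Z^2/4}$ outside an event of $\mathbb Q$-probability at most $e^{\omega-\delta\eta Z^2/4}$. This bound on $U$ implies $F^k\ge e^{(1+\eta/2)Z^2/2}$, since $\alpha\ge1$. By (8), the last term in the display has mean $o(1)$. Thus $Y\le\gamma X$, which means $m\le y^2/b$.

Here $(q+1)/(2q)\le b\le1$. If $y\ge b$, then $W\le P(y)\le P(b)$. If $y\le b$, then $W\le2y-(q-k/b)y^2$. This expression increases on $[0,1]$ because $q-k/b\le1$, and it equals $P(b)$ at $y=b$. ∎

### 6.3 Proof of Proposition 3.3

The case $a=0$ is trivial, so by homogeneity take $|a|=1$. Put
$$\tilde L=\int\psi_v\,da,\qquad R_v=\mathbb E[\psi_v\tilde L^k]+\mathbb E\tilde L^q.$$
By (2), $\bar\Phi(Z)^q\le R_v\le2$. Hence only $O(Z^2)$ of the classes
$$V_j=\{v:\ 2^{(j-1)k}<R_v\le2^{jk}\},\qquad j\in\mathbb Z,$$
are nonempty. Moreover,
$$\sum_j2^{jk}a(V_j)\le2^k\int R_v\,da=2^q\,\mathbb E\tilde L^q\le4^q\,\mathbb EL^q.\tag{9}$$

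Let $T=e^{(\alpha+\eta/2)Z^2/2}$, and define
$$\tilde L_j=\int_{V_j}\psi_v\,da,\qquad Y_j=\tilde L_j\mathbf 1\{\tilde L_j>2^jT^{1/k}\}.$$
The measure $2^{-j}a|_{V_j}$ satisfies the hypothesis of Lemma 6.1. Applying that lemma with $\eta/2$ gives, for some $c'>0$,
$$\mathbb EY_j^q\le e^{-c'Z^2}2^{jk}a(V_j)\le4^qe^{-c'Z^2}\mathbb EL^q.\tag{10}$$

Set $\iota=e^{-\eta Z^2/(8k)}$, and let $h$ equal $h_j=\Gamma2^jT^{1/k}/\iota$ on $V_j$. By (9),
$$\int h^k\,da\le4^q\Gamma^k\iota^{-k}T\,\mathbb EL^q.$$
This proves the first claim for large $Z$.

By (1), $\int_{V_j}\chi_v\,da\le\Gamma\tilde L_j\le\Gamma Y_j+\iota h_j$. Consequently
$$\mathbf 1\{L>h_j\}\int_{V_j}\chi_v\,da\le\Gamma Y_j+\iota L.$$
Sum over the $O(Z^2)$ classes and take $q$-norms. The second claim follows from (10) and $\Gamma=e^{O(Z)}$. ∎

### 6.4 Proof of Lemma 3.4

Let $\mathcal C_m$ consist of the events $\{\chi_{v_1}+\dots+\chi_{v_m}\ge j\}$ with $1\le j\le m$. Single gates induce at most $n(2N+1)$ patterns on $2N$ points, so $\mathcal C_m$ induces at most $(6nN)^m$.

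Put $\Lambda=\ln(100nN/\delta)$. Apply both forms of the relative VC inequality to each $\mathcal C_m$, with failure probability $\delta2^{-m-1}$. By the arithmetic–geometric mean inequality, with probability at least $1-\delta$, all $m$ and all $E\in\mathcal C_m$ satisfy
$$(1-\epsilon)\mathbb P(E)\le\mathbb P_N(E)+\frac{m\Lambda}{\epsilon N},\tag{11}$$
as well as the version with $\mathbb P,\mathbb P_N$ exchanged. Taking $m=1$ proves the claim for single gates.

For loads, normalize $|a|=1$. We may assume $t<1$, since otherwise $\mathbb P(L_a>t)=0$. Draw
$$m=\lceil12\epsilon^{-2}t^{-1}\ln(8\Theta)\rceil$$
gates independently from $a$, and let $E=\{\frac1m\sum_i\chi_{v_i}>(1-\epsilon/2)t\}\in\mathcal C_m$.

Fix a value of $g$. If $L_a(g)>t$, then $g\notin E$ with probability at most $e^{-m\epsilon^2t/12}\le1/(8\Theta)$, by the Chernoff bound. If $L_a(g)\le(1-\epsilon)t$, then $g\in E$ with at most the same probability, by Bernstein's inequality.

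Averaging (11) over the drawn gates gives
$$(1-\epsilon)\mathbb P(L_a>t)\le\mathbb P_N(L_a>(1-\epsilon)t)+\frac1{4\Theta}+\frac{m\Lambda}{\epsilon N}.$$
The last term is at most $1/(2\Theta t)$ by the assumption on $N$. ∎

### 6.5 Proof of Theorem 3.1 and Corollary 3.2

**Step 0 (Setup).** Call a quantity *small* if it is at most $\pi^{c'}$ for all sufficiently small $\pi$, with constants depending only on $q,\nu,\eta$.

Define $z$ by $\bar\Phi(z)=\pi$. Choose $\theta>0$ with $(1+\theta)^2(\alpha+3\theta)\le\alpha+\eta$, and put
$$Z=(1+\theta)z,\qquad T=e^{(\alpha+\theta)Z^2/2},\qquad\Theta=e^{(\alpha+2\theta)Z^2/2},\qquad\epsilon_0=e^{-\theta Z^2/8}.$$
Then $N\ge e^{(\alpha+3\theta)Z^2/2}\ln(2n)$. For small $\pi$, Lemma 3.4 therefore applies with both of its error parameters equal to $\epsilon_0$.

Proposition 3.3 applies at depth $Z$ to each degree $2\le d\le q$, with the factor $T$ in its first bound. Indeed, $e^{-Z^2/2}\le\pi$, condition (A$_\nu$) for $q$ implies it for $d$, and $\alpha_d(\nu)\le\alpha_q(\nu)$.

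**Step 1 (Deep gates).** With $\tau_r=-((Bp)_r+\mu_r)/\sigma_r$,
$$x_r(p)=\sigma_r\int_{\tau_r}^{\tau_r+u_r/\sigma_r}\mathbf 1\{g_r>\tau\}\,d\tau.$$
Split this as $x_r'+x_r''$ according to whether $\tau\le Z$ or $\tau>Z$. Split $L_e=L_e'+L_e''$ likewise. Let $m_r=\min\{u_r,\sigma_r\}$ and $S_r=\sum_{j\ge0}\mathbf 1\{g_r>Z+j\}$. A $\pi$-active price has $\tau_r\le z$, so
$$x_r''(p)\le m_rS_r,\qquad x_r(p^\circ)\ge m_r\mathbf 1\{g_r>z+1\}.\tag{12}$$

For any $d\le q$ routes, $\tau\ge\sqrt{2q}$ and $s\ge0$, we claim that
$$\mathbb P(\min_ig_{r_i}>\tau+s)\le e^{-s\tau/2}\,\mathbb P(\min_ig_{r_i}>\tau).\tag{13}$$
In the span of the $\mathbf e_{r_i}$, the first event is the dilation of the second by $1+s/\tau$. All points of the second event have norm at least $\tau$. Changing variables multiplies the Gaussian density by at most $e^{-s\tau}$, and the Jacobian is at most $(1+s/\tau)^q\le e^{s\tau/2}$. This proves (13).

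Expand $d$-th powers, apply (13) with $\tau=z+1$, and use (12) with Minkowski's inequality. For $1\le d\le q$ this gives
$$\|L_e''(p)\|_d\le\epsilon_1\|L_e(p^\circ)\|_d,\qquad\epsilon_1=\sum_{j\ge0}e^{-(\theta z-1+j)(z+1)/(2q)},\tag{14}$$
and $\epsilon_1$ is small.

**Step 2 (Mean flows).** The quantity $1/(\Theta\bar\Phi(Z))$ is small. On the event of Lemma 3.4, every $\mathbb E_Nx_r'(p)$ therefore has small relative error.

For $Z\ge2$,
$$\mathbb Ee^{S_r}\le1+\sum_{j\ge0}e^{j+1}\bar\Phi(Z+j)\le1+5\bar\Phi(Z).$$
By the Chernoff bound, $\mathbb ES_r$ and $\mathbb E_NS_r$ are both at most $6\bar\Phi(Z)$ for all $r$, except with probability at most $ne^{-N\bar\Phi(Z)}$. This probability is small, and so is $\bar\Phi(Z)/\bar\Phi(z+1)$.

With (12), this proves part 2. It also handles the terms of degree $d=1$ in parts 1 and 3.

**Step 3 (Uniform lower bound).** Let $2\le d\le q$, and let $L=L_a$ be any load of depth $Z$. Take $h$ from Proposition 3.3 and put
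$$L^\sharp=\int\chi_v\mathbf 1\{L\le h(v)\}\,da.$$
Then $\|L-L^\sharp\|_d\le\epsilon_2\|L\|_d$ with $\epsilon_2$ small.

Let $a_t$ be the restriction of $a$ to $\{h\ge t\}$. If $L^\sharp>t$, every gate counted in $L^\sharp$ has $h(v)\ge L>t$, so $L_{a_t}>t$. Also $L_{a_t}\le L$. On the event of Lemma 3.4, therefore,
$$(1-\epsilon_0)\mathbb P(L^\sharp>t)\le\mathbb P_N(L>(1-\epsilon_0)t)+\frac{a(h\ge t)}{\Theta t}.$$
Multiply by $d\,t^{d-1}$ and integrate over $t>0$:
$$(1-\epsilon_0)\mathbb E(L^\sharp)^d\le(1-\epsilon_0)^{-d}\,\mathbb E_NL^d+\frac2\Theta\int h^{d-1}\,da.$$
The last term is at most $(2T/\Theta)\mathbb EL^d$. Thus $\mathbb E_NL^d\ge(1-\epsilon_3)\mathbb EL^d$ with $\epsilon_3$ small, simultaneously for all loads of depth $Z$.

Apply this to $L_e'(p)\le L_e(p)$. By (14) and convexity,
$$\mathbb EL_e(p)^d\le(1+\epsilon_1)^{d-1}\big(\mathbb EL_e'(p)^d+\epsilon_1\mathbb EL_e(p^\circ)^d\big).$$
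Summing with the weights $c_{e,d}$ and adding the regularizer proves part 1.

**Step 4 (Upper bound at $p^*$).** Take $L=L_e'(p^*)$ and write $L^d=V+L^{d-1}(L-L^\sharp)$, where $V=L^{d-1}L^\sharp$. By Hölder's inequality, the second term has mean at most $\epsilon_2\mathbb EL^d$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|V\|_2\le\int\big(h(v)^{d-1}\,\mathbb E[\chi_vL^{d-1}]\big)^{1/2}da\le\sqrt T\,\mathbb EL^d.$$
By (14), the nonnegative variable $L_e(p^*)^d-L^d$ has mean at most $d\epsilon_1\mathbb EL_e(p^*)^d$. Hence
$$\mathbb E\big|\mathbb E_NL_e(p^*)^d-\mathbb EL_e(p^*)^d\big|\le\big(\sqrt{T/N}+2\epsilon_2+2d\epsilon_1\big)\mathbb EL_e(p^*)^d.$$
Sum over $e$ and $d\ge2$ with the weights $c_{e,d}$, and apply Markov's inequality once. This proves part 3. Choosing $c$ below the finitely many exponents obtained above proves the theorem.

**Step 5 (The corollary).** Decrease $\pi_0$ so that $\epsilon\le\frac14$. Part 2 with $p=p^\circ=p^*$ shows that $p^*$ is feasible for SAA with slack $2\epsilon$. Hence
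$$(1-\epsilon)f(p_N)-\epsilon f(p^*)\le f_N(p_N)\le f_N(p^*)\le(1+\epsilon)f(p^*),$$
which gives the cost bound. Part 2 also gives
$$(1-2\epsilon)l\le(1+\epsilon)K\mathbb Ex(p_N)+\epsilon K\mathbb Ex(p^\circ).$$
Take $p^\circ=p^*$, or $p^\circ=p_N$ when $p_N$ is $\pi$-active. ∎

### 6.6 Proof of Theorem 4.1

**Step 0 (Setup).** Take $\theta\le\nu$ and $u\ge1$. Constants $C$ depend only on $q,\nu,\theta$, and $o(1)$ refers to $\pi\to0$. Put $w=e^{-z^2/2}$. Then $\pi=w^{(1+\theta)^2+o(1)}$, so $n\ge w^{-\nu(1+\theta)}$ for small $\pi$.

With $\bar x=\frac1n\sum_rx_r$, the congestion cost of a scenario lies between $\bar x^q$ and $(m+1)\bar x^q$.

Write $g_r=\sqrt\gamma\,G_0+\sqrt{1-\gamma}\,G_r$ with independent standard normals. Put
$$s=qb\sqrt\gamma,\qquad t=b\sqrt{1-\gamma},\qquad\kappa=qb=1+k\nu.$$
Direct calculation gives
$$\sqrt\gamma\,s+\sqrt{1-\gamma}\,t=1,\qquad s^2+qt^2=\kappa,\qquad s^2+t^2=\alpha.\tag{15}$$
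Call a scenario *critical* if $|G_0-sz|\le\theta z$.

**Step 1 (Low prices are costly).** Suppose at least half the prices are at most 1. By (15), each such route has $x_r\ge1$ whenever $G_0\ge sz$ and $G_r\ge tz+2/\sqrt{1-\gamma}$. Jensen's inequality, conditionally on $G_0$, gives
$$f(p)\ge\bar\Phi(sz)\Big[\tfrac12\bar\Phi\big(tz+2/\sqrt{1-\gamma}\big)\Big]^q=w^{\kappa+o(1)}.\tag{16}$$

**Step 2 (Two smaller costs).** Let $\bar p=\theta z\mathbf 1$. We claim that
$$\mathbb E[\bar x(0)^q;\text{ not critical}]+\mathbb E\,\bar x(\bar p)^q\le Cw^{\kappa+\theta^2}.\tag{17}$$
In these two expectations $x_r\le(g_r-\tau)_+$, with $\tau=z$ and $\tau=(1+\theta)z$ respectively. Expand $\bar x^q$ as an average over $q$-tuples of routes.

For a tuple with $j$ distinct routes, put $\ell=\tau/(1+(j-1)\gamma)$, which is at least 1 for small $\pi$. Its product is at most $C\exp(\ell\sum_r(g_r-\tau))$, where the sum is over the distinct routes. This exponential has mean
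$$e^{-\kappa_j\tau^2/2},\qquad\kappa_j=\frac j{1+(j-1)\gamma}.$$
The sequence $\kappa_j$ is concave, with $\kappa_1=1$ and $\kappa_q=\kappa$. Hence $\kappa_j\ge1+(j-1)\nu$.

Tuples with $j<q$ distinct routes form a fraction at most $Cn^{j-q}$ of all tuples. They contribute at most
$$Cw^{1+(j-1)\nu+(q-j)\nu(1+\theta)}\le Cw^{\kappa+\theta\nu}.$$
Tuples with $j=q$ contribute at most $Cw^{\kappa(1+\theta)^2}$ at the price $\bar p$. At price zero, weighting by the exponential makes $G_0$ normal with mean $q\sqrt\gamma\,bz=sz$ and variance 1. Their noncritical contribution is thus at most $Cw^\kappa\bar\Phi(\theta z)\le Cw^{\kappa+\theta^2}$. This proves (17).

Choose $\lambda$ so that
$$\Lambda:=\tfrac\lambda2\|\bar p\|^2=w^{\kappa+\theta^2/2}.$$
Then $\min f\le f(\bar p)\le2\Lambda$ for small $\pi$.

**Step 3 (Few routes are exposed).** Call route $r$ *exposed* if $g_r>z$ in some critical scenario of the sample. By (15),
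$$\mathbb P(r\text{ exposed})\le N\,\bar\Phi\big((s-\theta)z\big)\,\bar\Phi\big((t-\theta/\sqrt{1-\gamma})z\big)\le Nw^{\alpha_\theta},$$
where $\alpha_\theta=(s-\theta)_+^2+(t-\theta/\sqrt{1-\gamma})_+^2$.

As $\theta\to0$, we have $\alpha_\theta\to\alpha$. Also $N\le w^{-(\alpha-\eta)(1+\theta)^2+o(1)}$. Fix $\theta$ small enough that $\mathbb P(r\text{ exposed})\le w^{\eta/2}\le w^{\theta^2}$ for all small $\pi$.

**Step 4 (Overfitting).** Set $\tilde p_r=\theta z$ on exposed routes and $\tilde p_r=0$ on the others. In critical scenarios of the sample, $x(\tilde p)=x(\bar p)$, because unexposed routes carry no flow at either price. In the remaining scenarios, $x(\tilde p)\le x(0)$.

By (17) and Step 3,
$$\mathbb Ef_N(\tilde p)\le Cw^{\kappa+\theta^2}+\Lambda w^{\theta^2}\le C\Lambda w^{\theta^2/2}.$$
Markov's inequality gives $\min f_N\le\Lambda w^{\theta^2/4}$ with probability at least $1-Cw^{\theta^2/4}$. On this event, the regularizer alone forces every minimizer to satisfy
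$$\tfrac1n\|p_N\|^2\le\theta^2z^2w^{\theta^2/4}.$$
In particular, at least half its prices are at most 1. By (16), $f(p_N)/\min f\ge w^{-\theta^2/2+o(1)}$. This proves part 2.

**Step 5 (Capacity and convexity).** The preceding estimates are uniform in $u\ge1$. Choose $u$ with $\bar\Phi(u)\le\pi^{\alpha+2}$. At every price, each activation probability is then at least $2\pi-\bar\Phi(u)\ge\pi$.

Except with probability $nN\bar\Phi(u)\le\pi$, no sampled demand reaches capacity at any price. In that case the sampled flows are nonnegative convex functions of $p$, which proves part 1.

On the same event, a route that is active at $\bar p$ in some scenario is active at every price in that scenario. The Chernoff bound proves part 3, with additional failure probability at most $ne^{-N\pi/8}$.

Finally, $f$ is $\lambda$-strongly convex when $u=\infty$. Differentiating the Gaussian density gives
$$\nabla^2f(p)=\lambda I+\mathbb E\big[\mathrm{cost}(x(p))\,(\Sigma^{-1}gg^\top\Sigma^{-1}-\Sigma^{-1})\big].$$
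As $u\to\infty$, the congestion cost converges in mean square, uniformly over $\mathcal P$. Hence $f$ is $\lambda/2$-strongly convex for all large finite $u$. ∎

### 6.7 Proof of Proposition 4.3

Use the network and costs of §4.1 with $m=1$ and $n=\lceil1/\pi\rceil$. Set $u=1$, $\mathcal P=[0,3]^n$, $B=-I$, $l=0$ and $\lambda n=\pi^{2-\eta/6}$. Put $\zeta=g-z\mathbf 1$, where $z>0$ solves $\bar\Phi(z+3)-\bar\Phi(z+4)=\pi$. All prices are $\pi$-active whenever $g$ has standard normal marginals.

Let $\mathsf G$ be the standard normal law and $\mathsf G'$ its conditioning on $[z+2,z+3]$, an interval of probability at least $\pi$. With $\iota=\pi^{2-\eta/3}$, define the probability law $\mathsf G''$ by $\mathsf G=\iota\mathsf G'+(1-\iota)\mathsf G''$. The two laws of $g$ are
$$\mathbb P_0=\mathsf G^{\otimes n},\qquad\mathbb P_1=\iota\,\mathsf G'^{\otimes n}+(1-\iota)\,\mathsf G''^{\otimes n}.$$
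Both have marginals $\mathsf G$. We have $\chi^2(\mathsf G''\|\mathsf G)\le4\iota^2/\pi$. By Pinsker's inequality, the total variation distance between the two laws of the sample is at most
$$N\iota+\sqrt{2nN\iota^2/\pi}=o(1).$$

Under $\mathbb P_0$, the zero price costs at most $2(\bar\Phi(z)^2+\bar\Phi(z)/n)=\pi^{2-o(1)}$. Under $\mathbb P_1$, the price $3\cdot\mathbf 1$ removes all flow from the first mixture component. Since $\mathsf G''\le2\mathsf G$, its total cost is at most $5\lambda n$ for small $\pi$.

Now consider any price. If at least half its coordinates are at most 1, it costs at least $\iota/4$ under $\mathbb P_1$. Otherwise it costs at least $\lambda n/4$ under $\mathbb P_0$. In either case, its cost ratio under the indicated law is at least $\pi^{-\eta/6+o(1)}\ge\pi^{-\eta/7}$.

The failure probabilities of any algorithm under the two laws therefore sum to at least $1-o(1)$. ∎
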